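\documentclass[a4paper, 12pt]{article}

\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm, amsmath, amssymb, mathrsfs, fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\Z}{\mathscr{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\title{The price of direct Gibbs posterior inference: sharp limits on calibrated concentration for the minimum clinically important difference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Gibbs posterior is built directly on the quantity of interest, through a loss function and without nuisance parameters. How fast can it concentrate if the loss is chosen as well as possible? We answer this for the minimum clinically important difference, the zero of a binary regression function, when the highest posterior density regions must keep their frequentist coverage. The loss can be any nonrandom function of the parameter, the sample size $n$, and $k$ observations. The learning rate can be deterministic, with any positive prior density, or data-driven, with a prior density bounded above and below. If the regression function has $s$ continuous derivatives and the unknown covariate density has $a$, then the best rate is $n^{-r/(2r+1)}$, where $r=\min\{s,k(a+1)\}$. For ordinary losses ($k=1$), the limit $r=a+1$ remains even if logistic regression is correctly specified and its slope is known to be one of two values. So, when the covariate density is only known to be continuous, no such loss improves on the cube-root rate, although a Bayesian with a two-valued nuisance parameter attains root-$n$.
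\end{abstract}

\section{Introduction}
\label{S:intro}

Much of the appeal of a Gibbs posterior lies in what it leaves out. If the quantity of interest minimizes an expected loss, then the empirical risk can stand in for a negative log-likelihood, and no other feature of the data-generating process needs a prior \citep{zhang2006, bissiri2016}. \citet{martin2022} make the case for this direct approach and ask two things of the result. It should concentrate quickly around the truth, and its credible regions should be calibrated in the frequentist sense.

Their motivating example is the {\em minimum clinically important difference}, or MCID, the value of a diagnostic measure at which a patient becomes more likely than not to report improvement \citep{hedayat2015}. When that probability crosses one half with positive slope, the Gibbs posterior based on the 0--1 loss concentrates at rate $n^{-1/3}$; see \citet{syring2017} and Theorem~2 of \citet{martin2022}. But the user is free to choose a different loss. Martin and Syring discuss both smoothing a rough loss and reverse engineering a loss for a given target, and \citet{wang2020} use a loss that takes two observations at a time. How far can the rate be improved by such devices?

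The available theory does not say. Minimax lower bounds for threshold problems \citep{horowitz1993, feng2022} apply to all procedures, so they cannot detect a cost that is specific to direct ones. The cube-root limit theory of \citet{kim1990} concerns a given loss. The theory of elicitation does concern all losses \citep{lambert2008, gneiting2011}, including those that take $k$ observations \citep{casalaina2017}. However, it asks whether a quantity can be written as a risk minimizer, and the MCID already is one.

This paper finds the best rate at which a Gibbs posterior for the MCID can concentrate while its highest posterior density (HPD) regions continue to cover. Suppose that the covariate density has $a$ continuous derivatives, the regression function has $s$, and the loss takes $k$ observations at a time. Then the best rate is
\begin{equation}
\label{eq:rate}
\eps_n = n^{-r/(2r+1)}, \qquad r = \min\{s,\, k(a+1)\}.
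\end{equation}
The lower bound needs no smoothness or moment conditions on the loss, which may change with $n$ but may not be fitted to the data. It allows any positive prior density if the learning rate is deterministic, and any data-driven learning rate if the prior density is bounded above and below. It also holds at a single distribution that does not change with $n$.

The term $s$ in \eqref{eq:rate} is the usual nonparametric limit \citep{stone1980}. The term $k(a+1)$ is the price of being direct, and it is still there in parametric models. In particular, for $k=1$ and $a=0$, the rate $n^{-1/3}$ cannot be improved even when logistic regression is correct and the slope is known up to two values.

Section~\ref{S:gibbs} describes the models and the class of Gibbs posteriors. Section~\ref{S:theory} presents the lower bounds and a loss that attains them. Sections~\ref{S:more}--\ref{S:discuss} discuss limitations and open problems, and the proofs are in Appendix~\ref{S:proofs}.

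\section{Gibbs posteriors for the MCID}
\label{S:gibbs}

\subsection{Problem setup}

The data $T_i=(X_i,Y_i)$, $i=1,\ldots,n$, are iid on $[-1,1]\times\{-1,+1\}$. Their distribution $P=P_{f,m}$ has density
\[ p(x,y) = \tfrac12 f(x)\{1+y\,m(x)\}, \]
where $f$ is the covariate density and $m(x)=\E(Y\mid X=x)$. We take $m$ to be strictly increasing, with its zero $\theta^\star$ in $\Theta=[-\frac12,\frac12]$. Then $\theta^\star$ minimizes $P\{Y\neq \sign(X-\theta)\}$, so it is the MCID.

Throughout, $a\geq0$ and $k\geq1$ are fixed integers. Write $C^a$ for the Banach space of $a$ times continuously differentiable functions on $[-1,1]$, and $\F_a$ for the strictly positive probability densities in $C^a$. In each of the following models, $f\in\F_a$ is unknown.
\begin{itemize}
\item {\em Logistic model.} Here $m(x)=m_{b,\theta^\star}(x)=\tanh\{b(x-\theta^\star)\}$, with $b\in\{1,2\}$.
\item {\em Smooth model.} Here $m=g-g(\theta^\star)$, with $g$ in
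\[ \G=\{g\in C^s: g'>0, \ g(1)-g(-1)<1\}, \]
for an integer $s\geq1$. The last constraint ensures that $|m|<1$.
\item {\em Polynomial model.} This is the smooth model with $C^s$ replaced by the polynomials of degree at most $d$, for a fixed $d\geq k$. We set $s=\infty$ in this case.
\end{itemize}

\subsection{Definition}

A {\em loss of order $k$} is a jointly measurable, real-valued function $\ell_\theta(t_1,\ldots,t_k)$, which may depend on $n$. Its empirical risk $R_n(\theta)$ is the average of $\ell_\theta(T_{i_1},\ldots,T_{i_k})$ over all $k$-tuples of distinct indices. We do not require $\theta^\star$ to minimize the expected loss exactly, since that would exclude smoothing.

\begin{defn}
\label{defn:gibbs}
A {\em Gibbs posterior of order $k$} is a distribution $\Pi_n$ with density
\[ \pi_n(\theta)\propto e^{-\eta nR_n(\theta)}\,\pi(\theta),\quad\theta\in\Theta, \]
where $R_n$ is an empirical risk of order $k$ and the right-hand side is assumed integrable. The positive prior density $\pi$ and the learning rate $\eta>0$ may depend on $n$, and either
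\begin{itemize}
\item[(i)] $\eta$ is nonrandom, or
\item[(ii)] $\eta$ is any function of the data, and $\sup\pi/\inf\pi$ is bounded uniformly in $n$.
\end{itemize}
\end{defn}

Case (ii) accommodates, for example, the bootstrap calibration of \citet{syring2019}. For $\alpha\in(0,1)$, the $100(1-\alpha)$\% HPD region is
\[ C_\alpha=\bigl\{\theta:\Pi_n(\{\vartheta:\pi_n(\vartheta)\leq\pi_n(\theta)\})\geq\alpha\bigr\}. \]
This is the usual upper level set of $\pi_n$, written in a way that allows for ties.

\begin{defn}
\label{defn:rate}
The Gibbs posterior {\em concentrates at rate} $\delta_n$ under $P$ if, for every $M_n\to\infty$,
\[ \Pi_n(\{\theta:|\theta-\theta^\star|>M_n\delta_n\})\to0\quad\text{in $P$-probability}. \]
The rate is {\em calibrated}, at level $1-\alpha$, if also $\liminf_nP^n(\theta^\star\in C_\alpha)\geq1-\alpha$.
\end{defn}

\subsection{FAQs}

The next two remarks motivate the definitions and are not used in the proofs.

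\subsubsection{Why not bound the concentration rate alone?}

An unrestricted loss can hide a nuisance parameter in the digits of $\theta$. In the logistic model, cut $\Theta$ into cells of length $1/n$, and use the log-loss with $b=1$ on odd cells and $b=2$ on even cells. The result is essentially the Bayes posterior for $(b,\theta)$. It concentrates quickly, but its density is negligible on every other cell, and $\theta^\star$ may lie in one of those. Asking the HPD region to cover rules this out without any regularity condition on the loss.

\subsubsection{Why restrict the prior when the learning rate is data-driven?}

Otherwise the learning rate could do all the work. Let $\hat\theta\in\Theta$ be any estimator, and take $\ell_\theta=-\theta$, $\pi(\theta)\propto e^{-n(\theta+1)^2/2}$, and $\eta=1+\hat\theta$. The posterior is then a truncated normal centered at $\hat\theta$, although the loss ignores the data.

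\section{Asymptotic theory}
\label{S:theory}

\subsection{Objectives and general strategies}

The lower bounds use only the order in which a criterion ranks the parameter values. Given an empirical risk $H_n$ of order $k$, define
\[ V_n(\theta)=\bigl|\{\vartheta\in\Theta:H_n(\vartheta)\leq H_n(\theta)\}\bigr|, \]
where $|\cdot|$ is Lebesgue measure. This is the length of the smallest sublevel set of $H_n$ that contains $\theta$. For $\delta_n=o(\eps_n)$, our objective is to find $P$ such that
\begin{equation}
\label{eq:fail}
\liminf_{n\to\infty}P^n\{V_n(\theta^\star)\leq\delta_n\}=0.
\end{equation}

To connect this with Gibbs posteriors, take $H_n=\eta nR_n-\log\pi$ in case (i) of Definition~\ref{defn:gibbs}, and $H_n=R_n$ in case (ii). Both are empirical risks of order $k$. In either case there is a constant $K$ such that $H_n(\vartheta)\leq H_n(\theta)$ implies $\pi_n(\vartheta)\geq\pi_n(\theta)/K$. Integrating over $\vartheta$ gives
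\begin{equation}
\label{eq:density}
\pi_n(\theta^\star)\,V_n(\theta^\star)\leq K.
\end{equation}
So \eqref{eq:fail} limits the height of the posterior density at the truth. It also limits every confidence region that is a sublevel set of $H_n$, however its cutoff is chosen from the data.

\subsection{Ordinary losses in the logistic model}

The logistic model is very favorable to the indirect approach. The conditional likelihood does not involve $f$, and $b$ is learned exponentially fast. For $\theta^\star$ in the interior of $\Theta$, classical theory therefore gives a calibrated root-$n$ Bayes posterior. If $b$ were known, that posterior would itself be a Gibbs posterior of order one. Not knowing $b$ changes the rate.

\begin{thm}
\label{thm:logistic}
Let $(H_n)$ be any sequence of empirical risks of order one, and let $\delta_n=o(n^{-(a+1)/(2a+3)})$. For almost every $\theta^\star\in\Theta$, every nonempty open subset of $\F_a$ contains an $f$ such that, for some $b\in\{1,2\}$, \eqref{eq:fail} holds with $P=P_{f,m_{b,\theta^\star}}$.
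\end{thm}

\begin{proof}
See Appendix~\ref{proof:logistic}.
\end{proof}

The reason is additivity. If a sum of losses ranks $\theta^\star$ near the top on each of two samples, then it does so on their union. A loss that works for both slopes must therefore work for a mixture of the two populations. But if their covariate densities differ, then the regression function of the mixture inherits the roughness of those densities, and the problem is nonparametric. This is a quantitative relative of two known facts: elicitable quantities have convex level sets \citep{lambert2008}, and linear estimators cannot exploit non-convexity of a model \citep[see][]{donoho1990}.

\subsection{Losses of any order}

Pooling is not available for $k\geq2$, and higher-order losses can indeed do better. But each order has its own limit.

\begin{thm}
\label{thm:order}
Consider the smooth or the polynomial model, with $\eps_n$ as in \eqref{eq:rate}. Let $(H_n)$ be any sequence of empirical risks of order $k$, and let $\delta_n=o(\eps_n)$. For almost every $\theta^\star\in\Theta$, the pairs $(f,g)$ for which \eqref{eq:fail} holds with $P=P_{f,\,g-g(\theta^\star)}$ form a dense $G_\delta$ subset of $\F_a\times\G$.
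\end{thm}

\begin{proof}
See Appendix~\ref{proof:order}.
\end{proof}

So the failure is typical in the sense of Baire category. The exceptional null set cannot be removed, because a loss may simply favor one fixed value of $\theta$.

The proof has two steps. The first is algebraic. We construct a family of distributions with a common MCID on which, up to a statistically negligible perturbation, shifting the MCID by $o(\eps_n)$ makes a small relative change to every polynomial of degree $k$ in $P$. The relevance of polynomial degree to $k$-observation losses was observed by \citet{casalaina2017}. The second step passes from these polynomials to the sign of $H_n(\vartheta)-H_n(\theta)$, with no moment assumptions. It combines hypercontractivity with repeated random restriction, an idea borrowed from work on polynomial threshold functions \citep{diakonikolas2014, kane2014}. \citet{hsieh2026} give other conversions of low-degree bounds into bounds for tests, under Boolean and Gaussian null distributions.

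\begin{cor}
\label{cor:gibbs}
Consider a sequence of Gibbs posteriors of order $k$ in the smooth or polynomial model, or of order one in the logistic model, where we set $r=a+1$. Let $\delta_n=o(\eps_n)$. Then the model contains a fixed $P$ under which either the posterior does not concentrate at rate $\delta_n$, or
\[ \liminf_{n\to\infty}P^n(\theta^\star\in C_\alpha)=0\quad\text{for every $\alpha\in(0,1)$}. \]
\end{cor}

\begin{proof}
Choose $M_n\to\infty$ with $M_n^2\delta_n=o(\eps_n)$, and take any $P$ supplied by Theorem~\ref{thm:logistic} or \ref{thm:order} for the sequence $M_n^2\delta_n$. If $\theta^\star\in C_\alpha$, then
\[ \alpha\leq\Pi_n(\{\theta:|\theta-\theta^\star|>M_n\delta_n\})+2M_n\delta_n\,\pi_n(\theta^\star). \]
If the posterior concentrates at rate $\delta_n$, the first term is $o_P(1)$. By \eqref{eq:density}, the second is at most $2K/M_n$ when $V_n(\theta^\star)>M_n^2\delta_n$. Hence $P^n(\theta^\star\in C_\alpha)\leq P^n\{V_n(\theta^\star)\leq M_n^2\delta_n\}+o(1)$.
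\end{proof}

\subsection{Attaining the bounds}

Fix $k$ disjoint closed subintervals of $[0,1]$ with positive lengths. Let $K_i$ vanish off the $i$th interval and, on it, be the polynomial of degree at most $a$ determined by
\[ \int K_i(u)\,du=1\quad\text{and}\quad\int u^jK_i(u)\,du=0,\quad 1\leq j\leq a. \]
For a bandwidth $h$, define the loss $\ell_\theta=\int_0^\theta\dot\ell_\vartheta\,d\vartheta$, where
\begin{equation}
\label{eq:loss}
\dot\ell_\theta(t_1,\ldots,t_k)=\Bigl\{\prod_{i=1}^k\frac1hK_i\Bigl(\frac{x_i-\theta}{h}\Bigr)\Bigr\}\sum_{i=1}^ky_i\prod_{j\neq i}\frac{x_j-\theta}{x_j-x_i},
\end{equation}
understood to be zero when the factor in braces is zero. The sum is the value at $\theta$ of the polynomial that interpolates the $k$ observations. For $k=1$, this is a smoothed 0--1 loss of the kind introduced by \citet{horowitz1992}.

\begin{thm}
\label{thm:upper}
Fix an integer $1\leq r\leq k(a+1)$, a bound $B>1$, and $\alpha\in(0,1)$. Put $h=n^{-1/(2r+1)}$ and $\eps_n=h^r$. Consider the distributions $P_{f,m}$ with $\theta^\star\in\Theta$ and
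\[ \|f\|_{C^a}\leq B,\quad\|m\|_{C^r}\leq B,\quad f\geq1/B,\quad m'\geq1/B. \]
There are constants $A$ and $M$ such that, under each of these distributions, the Gibbs posterior with the loss given by \eqref{eq:loss}, the uniform prior, and $\eta=h/A^2$ concentrates at rate $\eps_n$. Moreover, for all large $n$, uniformly over these distributions,
\[ P^n\bigl\{\theta^\star\in C_\alpha\subseteq[\theta^\star-M\eps_n,\theta^\star+M\eps_n]\bigr\}\geq1-\alpha. \]
\end{thm}

\begin{proof}
See Appendix~\ref{proof:upper}.
\end{proof}

The lower bounds hold within every open set of nuisance parameters, so the bound $B$ does not account for the difference. Together, the theorems show that \eqref{eq:rate} is the best calibrated rate, with no logarithmic gap.

The construction also explains the product $k(a+1)$. The interpolation error contains a factor $x_i-\theta$ for each observation, and the corresponding kernel averages that factor down to $O(h^{a+1})$. For a continuous covariate density and a sufficiently smooth regression function, orders $k=1,2,3$ give the rates $n^{-1/3}$, $n^{-2/5}$, and $n^{-3/7}$. With one derivative of the density, they give $n^{-2/5}$, $n^{-4/9}$, and $n^{-6/13}$. The sensitivity of kernel averages to the covariate density is well known \citep{fan1992}, as is the use of higher-order U-statistics to reduce such sensitivity \citep{robins2008}. The lower bounds show that, here, no other loss of the same order reduces it further.

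\section{Further details}
\label{S:more}

\subsection{Things not covered}

\begin{itemize}
\item The lower bounds do not apply to losses that contain a fitted nuisance parameter, such as an estimate of $b$ or $f$, or to criteria obtained by profiling or marginalizing.
\item Corollary~\ref{cor:gibbs} concerns HPD regions. We make no claim about equal-tailed intervals, which can bridge the gaps in an irregular posterior density.
\item The tuning in Theorem~\ref{thm:upper} uses the smoothness and the bound $B$, and the coverage may be conservative. We have not shown that a bootstrap finds a suitable learning rate.
\end{itemize}

\subsection{Open problems}

\begin{itemize}
\item Theorem~\ref{thm:logistic} treats only $k=1$. The best rate for higher-order losses in the logistic model remains to be determined.
\item One could allow a few nuisance parameters as well as a few observations per loss. How do the two resources trade off? This would be a quantitative version of the elicitation frontier of \citet{casalaina2017}.
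\item For a linear classifier, how does the price depend on the number of features?
\end{itemize}

\section{Conclusion}
\label{S:discuss}

That a quantity is a risk minimizer makes direct posterior inference possible, but does not make it efficient. For the MCID, a calibrated Gibbs posterior of order $k$ can use at most $k(a+1)$ derivatives of the regression function, and it can use that many. In one respect this supports the original construction: among ordinary losses, and with only a continuous covariate density, its cube-root rate cannot be beaten without giving up coverage. It also shows that removing even a two-valued nuisance parameter can cost a power of the sample size.

\appendix

\section{Proofs}
\label{S:proofs}

\subsection{Preliminaries}

In both lower bounds, put $h=n^{-1/(2r+1)}$, and choose $\gamma=\gamma_n$ with $1/\gamma$ an integer and $\delta_n\ll\gamma\ll h^r$. Cut $\Theta$ into intervals of length $\gamma$. We write $I$ for one of these and $\tau$ for its left endpoint. All bounds below are uniform in $I$ and in $\theta\in I$, and ``$\lesssim$'' hides constants that do not depend on $n$.

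Two standard facts will be used repeatedly. First, for any measurable $H:I\to\RR$, let $v(\theta)=|\{\vartheta\in I:H(\vartheta)\leq H(\theta)\}|$ be the {\em rank of $\theta$ within $I$}. By the probability integral transform,
\begin{equation}
\label{eq:rank}
|\{\theta\in I:v(\theta)\leq t\}|\leq t,\quad t\geq0.
\end{equation}
Second, $n\gamma^2h\to0$. So, if a density $p$ is bounded away from zero, then the product formula for the chi-square divergence gives
\begin{equation}
\label{eq:tv}
\|p-\tilde p\|_2^2\lesssim\gamma^2h\quad\Longrightarrow\quad\|P^{n}-\tilde P^{n}\|_{\rm TV}\leq\|P^{2n}-\tilde P^{2n}\|_{\rm TV}\to0.
\end{equation}

The next lemma turns constructions that depend on $n$ into a fixed distribution.

\begin{lem}
\label{lem:baire}
Let $\mathscr N$ be an open subset of a separable complete metric space. Let $\psi_n:\Theta\times\mathscr N\to[0,1]$ be measurable in the first argument and continuous in the second. Suppose that, for every nonempty open $O\subseteq\mathscr N$,
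\begin{equation}
\label{eq:local}
\max_I\frac1\gamma\int_I\inf_{\nu\in O}\psi_n(\theta,\nu)\,d\theta\to0.
\end{equation}
Then $\{\nu:\liminf_n\psi_n(\theta,\nu)=0\}$ is a dense $G_\delta$ for almost every $\theta$.
\end{lem}

\begin{proof}
The infimum can be taken over a countable set, so it is measurable. By Fatou's lemma, for almost every $\theta$, we have $\liminf_n\inf_{\nu \in O}\psi_n(\theta,\nu)=0$ for all $O$ in a countable base. For such $\theta$, each set $\bigcup_{n\geq j}\{\nu:\psi_n(\theta,\nu)<1/j\}$ is open and dense. Intersect over $j$ and apply Baire's theorem.
\end{proof}

In our applications, continuity holds because $(f,m)\mapsto P^n_{f,m}$ is continuous in total variation.

\subsection{Proof of Theorem~\ref{thm:logistic}}
\label{proof:logistic}

We first compare a pooled sample with a sample from the mixture. More general comparisons of this type can be found in \citet{han2024}.

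\begin{lem}
\label{lem:pool}
Suppose that $1/K\leq dP_1/dP_2\leq K$, and put $\bar P=(P_1+P_2)/2$. There is a constant $C_K$ such that $(P_1^n\times P_2^n)(E)\leq C_K\bar P^{2n}(E)$ for every $n$ and every permutation-invariant event $E$.
\end{lem}

\begin{proof}
Draw $2n$ independent labels uniformly from $\{1,2\}$, and draw each observation from the distribution named by its label. Let $S$ count the labels equal to 1. By symmetry,
\[ (P_1^n\times P_2^n)(E)=\prob(E\mid S=n)=\frac{\E\{1_E\,\prob(S=n\mid T_1,\ldots,T_{2n})\}}{\prob(S=n)}. \]
The denominator is of order $n^{-1/2}$. Given the observations, $S$ is a sum of independent Bernoulli variables with means between $1/(K+1)$ and $K/(K+1)$. Its conditional characteristic function is therefore bounded in modulus by $e^{-cnt^2}$ on $[-\pi,\pi]$, with $c=c(K)>0$. By Fourier inversion, the conditional probability in the numerator is $\lesssim n^{-1/2}$.
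\end{proof}

Now take $r=a+1$. We apply Lemma~\ref{lem:baire} with $\mathscr N=\F_a\times\F_a$ and
\[ \psi_n(\theta,f_1,f_2)=\prod_{b=1}^2P^n_{f_b,m_{b,\theta}}\{V_n(\theta)\leq\delta_n\}. \]
Given $O$, fix a pair of polynomial densities $(f_1,f_2)\in O$. For $\theta\in I$, put $u=(x-\theta)/h$ and
\[ B(x)=\frac{m_{2,\theta}(x)-m_{1,\theta}(x)}{x-\theta},\qquad D=\frac1B\sum_{b=1}^2f_b\,(m_{b,\tau}-m_{b,\theta}),\qquad\varphi=\frac{h^{-1}uD-\zeta}{1+u^2}, \]
where the constant $\zeta$ is chosen so that $\int\varphi\,dx=0$. The function $B$ is a fixed smooth positive function of $x-\theta$, so $\|D\|_{C^{a+1}}\lesssim\gamma$. Writing $D=D(\theta)+\{D-D(\theta)\}$, we find
\[ \Bigl|\int\frac{h^{-1}uD}{1+u^2}\,dx\Bigr|\leq\frac{|D(\theta)|}2\Bigl|\log\frac{h^2+(1-\theta)^2}{h^2+(1+\theta)^2}\Bigr|+2\|D'\|_\infty\lesssim\gamma. \]
Since $\int(1+u^2)^{-1}dx$ is of order $h$, it follows that $|\zeta|\lesssim\gamma/h$ and $\|\varphi\|_{C^a}\lesssim\gamma h^{-a-1}\to0$. Hence $(f_1-\varphi,f_2+\varphi)\in O$ for large $n$.

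Let $P_{1,\theta}$ and $P_{2,\theta}$ have covariate densities $f_1-\varphi$ and $f_2+\varphi$, and regression functions $m_{1,\theta}$ and $m_{2,\theta}$. Their densities are bounded above and away from zero. Let $\bar P_\theta$ be their average. Since $\varphi=0$ when $\theta=\tau$,
\[ \bar p_\theta-\bar p_\tau=\frac{yB}4\,(hu\varphi-D)=-\frac{yB}{4}\cdot\frac{D+h\zeta u}{1+u^2}. \]
The squared $L_2$ norm of this function is $\lesssim\gamma^2h$, so \eqref{eq:tv} applies.

Take independent samples of size $n$ from $P_{1,\theta}$ and $P_{2,\theta}$. Let $\bar H$ be the sum of the two versions of $H_n$, and let $\bar v$ be its rank within $I$. Because $H_n$ has order one, $\bar H$ is a symmetric function of the $2n$ observations. If $\bar H(\vartheta)\leq\bar H(\theta)$, then the same inequality holds for at least one summand. So $\bar v(\theta)$ is at most the sum of the two versions of $V_n(\theta)$. By Lemma~\ref{lem:pool} and \eqref{eq:tv},
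\[ \inf_{\nu\in O}\psi_n(\theta,\nu)\lesssim\bar P_\theta^{2n}\{\bar v(\theta)\leq2\delta_n\}\leq\bar P_\tau^{2n}\{\bar v(\theta)\leq2\delta_n\}+o(1). \]
By \eqref{eq:rank}, the right-hand side has average at most $2\delta_n/\gamma+o(1)$ over $I$, which proves \eqref{eq:local}.

Thus, for almost every $\theta^\star$, the product $\psi_n$ has lower limit zero on a dense set of pairs. Choose such a pair with both members in the given open subset of $\F_a$. One of the two factors must have lower limit zero, and this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:order}}
\label{proof:order}

We apply Lemma~\ref{lem:baire} with $\mathscr N=\F_a\times\G$ and $\psi_n(\theta,f,g)=P^n_{f,\,g-g(\theta)}\{V_n(\theta)\leq\delta_n\}$. Given $O$, fix $(f_0,g_0)\in O$, and put $m_0=g_0-g_0(\tau)$ and $P_0=P_{f_0,m_0}$.

The case $s<k(a+1)$, where $r=s$, is the classical one. For $\theta\in I$, let
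\[ g(x)=g_0(x)-\frac{g_0(\theta)-g_0(\tau)}{1+(x-\theta)^2/h^2}. \]
Then $\|g-g_0\|_{C^s}\lesssim\gamma h^{-s}\to0$ and $\|g-g(\theta)-m_0\|_2^2\lesssim\gamma^2h$. By \eqref{eq:tv}, the infimum in \eqref{eq:local} is at most $P_0^n\{V_n(\theta)\leq\delta_n\}+o(1)$, and \eqref{eq:rank} finishes this case. From now on, $r=k(a+1)$.

\subsubsection{Stability of signs}

Let $\Z=[0,1]^{k+2}$ and $J=k+4$, and write $\|\cdot\|$ for the supremum norm on $\Z$. Consider two polynomial maps $c,c':\Z\to[-\frac12,\frac12]^J$ of degree at most two. Call the pair {\em $\rho$-close} if
\[ \|\Phi\circ c'-\Phi\circ c\|\leq\rho\,\|\Phi\circ c\| \]
for every polynomial $\Phi$ on $\RR^J$ of degree at most $k$. Taking $\Phi$ to be a coordinate shows that the coordinates of $c$ and $c'$ then differ by at most $\rho/2$.

Let $Z$ be uniform on $\Z$ and let $U_1,\ldots,U_n$ be uniform on $[-1,1]$, all independent. Given labels $j_1,\ldots,j_n\in\{1,\ldots,J\}$ and $v\in[-1,1]^J$, put $\xi_i(v)=1$ if $U_i\leq v_{j_i}$, and $\xi_i(v)=-1$ otherwise. These are independent signs with means $v_{j_i}$.

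\begin{lem}
\label{lem:sign}
Let $\omega(\rho)$ be the supremum of
\[ \prob\bigl[\sign F\{\xi(c(Z))\}\neq\sign F\{\xi(c'(Z))\}\bigr] \]
over all $n$, all labels, all multilinear polynomials $F$ of degree at most $k$, and all $\rho$-close pairs, where $\sign0=0$. Then $\omega(\rho)\to0$ as $\rho\to0$.
\end{lem}

\begin{proof}
In this proof, $C$ depends only on $k$. We repeatedly use the equivalence of norms on the polynomials of degree at most $2k$ on $\Z$.

{\em Step 1: a second moment bound.} For $S\subseteq\{1,\ldots,n\}$, let $F_S(v)$ be the mixed partial derivative of $F$ in the variables indexed by $S$, evaluated at $(v_{j_1},\ldots,v_{j_n})$. This is a polynomial in $v$ of degree at most $k$, and
\[ F(\xi)=\sum_{|S|\leq k}F_S(v)\prod_{i\in S}(\xi_i-v_{j_i}). \]
Let $(\xi_i,\xi_i')$ be independent pairs in $[-1,1]^2$, with means $(v_{j_i},v'_{j_i})$ and $\prob(\xi_i\neq\xi_i')\leq t$. Expand $F(\xi)$ about $v$ and $F(\xi')$ about $v'$. Terms with different $S$ are orthogonal. For a given $S$, each of the two centered products has $L_2$ norm at most one. Changing one factor at a time shows that their difference has $L_2$ norm at most $2kt^{1/2}$. Therefore
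\begin{equation}
\label{eq:l2}
\E\{F(\xi)-F(\xi')\}^2\leq2\sum_S\{F_S(v)-F_S(v')\}^2+8k^2t\sum_SF_S(v)^2.
\end{equation}
The case $F=0$ is trivial, so scale $F$ to make $\sum_S\|F_S\circ c\|^2=1$. Put $W=F\{\xi(c(Z))\}$ and $W'=F\{\xi(c'(Z))\}$. For $\rho\leq1$, applying \eqref{eq:l2} conditionally on $Z$ gives $\E(W-W')^2\leq C\rho$.

{\em Step 2: $W$ is not always small.} Given $Z$, each sign has variance at least $3/4$. Orthogonality and norm equivalence give $\E W^2\geq1/C$, and also $\E(W^2\mid Z)\leq1$. The hypercontractive inequality \citep[Theorem~10.21]{odonnell2014} implies that $\E F^4\leq C(\E F^2)^2$ for a polynomial of degree at most $k$ in independent signs, each taking both values with probability at least $1/4$. Applied conditionally on $Z$, it gives $\E W^4\leq C$. By the Paley--Zygmund inequality, there is $\mu>0$, depending only on $k$, with
\[ \prob(|W|\geq2\mu)\geq2\mu. \]

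{\em Step 3: revealing most of the signs.} Cut $\Z$ into cubes of side $1/M$, and let $Z_0$ be the lower corner of the cube containing $Z$. Take $t=C_0/M$, where $C_0$ depends only on $k$ and is large enough that each coordinate of $c$ varies by at most $t/4$ on each cube. Assume that $t\leq1/2$ and $\rho\leq t/2$. Call $i$ {\em free} if $|U_i-c_{j_i}(Z_0)|\leq t$, an event of probability $t$. Put $\bar\xi_i=0$ if $i$ is free and $\bar\xi_i=\xi_i(c(Z_0))$ otherwise. If $i$ is not free, then $\xi_i(c(Z))=\xi_i(c'(Z))=\bar\xi_i$.

Let $\bar W=F(\bar\xi)$. Given $Z$, the mean of $\bar\xi_i$ is $c_{j_i}(Z_0)$. By norm equivalence, $F_S\circ c$ varies by at most $C\|F_S\circ c\|/M$ on each cube. So \eqref{eq:l2} gives $\E(W-\bar W)^2\leq C/M$. By Step~2, the event $E=\{|\bar W|\geq\mu\}$ then has probability at least $\mu$, once $M$ exceeds a constant depending only on $k$. On $E$, the signs of $W$ and $W'$ can differ only if $|W-\bar W|\geq\mu$ or $|W'-\bar W|\geq\mu$. Hence
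\[ \prob(E,\ \sign W\neq\sign W')\leq C(M^{-1}+\rho). \]

{\em Step 4: the remaining problem has the same form.} Condition on $(Z_0,\bar\xi)$, which determines $E$. Then $M(Z-Z_0)$ is uniform on $\Z$, the variables $\{U_i-c_{j_i}(Z_0)\}/t$ for free $i$ are uniform on $[-1,1]$, and all are independent. Fixing the other signs leaves a polynomial of degree at most $k$ in the free ones. So $(W,W')$ has the form considered in the lemma, for the maps
\[ z\mapsto\frac{c(Z_0+z/M)-c(Z_0)}t\quad\text{and}\quad z\mapsto\frac{c'(Z_0+z/M)-c(Z_0)}t. \]
Both take values in $[-\frac12,\frac12]^J$. They are $C_M\rho$-close, with $C_M$ depending only on $k$ and $M$. Indeed, an affine change of variables preserves the degree of $\Phi$, and the supremum over $\Z$ of the modulus of a polynomial of degree at most $2k$ is at most $C_M$ times its supremum over any one cube. The conditional probability that the signs differ is therefore at most $\omega(C_M\rho)$.

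Using Step~3 on $E$ and Step~4 off $E$, we obtain
\[ \omega(\rho)\leq C(M^{-1}+\rho)+(1-\mu)\,\omega(C_M\rho). \]
The function $\omega$ is nondecreasing and bounded. Letting $\rho\to0$ and then $M\to\infty$ gives $\omega(0+)\leq(1-\mu)\,\omega(0+)$, so $\omega(0+)=0$.
\end{proof}

\subsubsection{An algebraic inequality}

Put $u=(x-\tau)/h$ and $N_0=1+u^2$. For a polynomial $N$ in $u$ of degree at most two, let $\langle N\rangle=\int f_0N/N_0\,dx$. Then $\langle N_0\rangle=1$, and the kernel of this functional has basis
\[ e_1=1-\langle1\rangle N_0,\qquad e_2=u-\langle u\rangle N_0. \]
The functions $1/N_0$ and $u/N_0$ have squared $L_2(dx)$ norms $\lesssim h$. By the Cauchy--Schwarz inequality, so do $e_1/N_0$ and $e_2/N_0$.

Let $\lambda=\kappa h^a$ and $\sigma=\kappa h^k$, where $\kappa\in(0,1)$ is a small constant. For $z=(w,\beta)\in[0,1]^2\times[0,1]^k=\Z$, define
\begin{align*}
N_w&=N_0+\lambda(w_1e_1+w_2e_2), & f_w&=f_0N_w/N_0,\\
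q_\beta&=\sigma\textstyle\sum_{j=1}^k\beta_ju^{j-1}, & g_\beta&=g_0+uq_\beta.
\end{align*}
Then $\int f_w=1$ and $\|f_w-f_0\|_{C^a}\lesssim\kappa$. Also, $g_\beta-g_0$ is a polynomial in $x$ of degree at most $k$ with coefficients $O(\kappa)$. For $\kappa$ small enough, $(f_w,g_\beta)$ lies in $O$, and the associated joint densities are bounded away from zero.

Let $\mathscr E$ be the affine space of pairs $(N,G)$ of polynomials in $u$ with $\deg N\leq2$, $\langle N\rangle=1$, and $\deg G\leq k+1$. It has dimension $J$. For a polynomial function $\Phi$ on $\mathscr E$, write
\[ \Phi^\circ(z)=\Phi(N_w,N_wq_\beta), \]
and let $D_Q\Phi$ be the derivative of $\Phi$ in the direction $(0,Q)$. In particular, $D_u$ corresponds to adding a multiple of the polynomial $u$ to $G$.

\begin{lem}
\label{lem:algebra}
For $\kappa$ small enough, uniformly over $\Phi$ of degree at most $k$,
\[ \|(D_u\Phi)^\circ\|\lesssim\sigma^{-1}\lambda^{-k}\,\|\Phi^\circ\|. \]
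\end{lem}

\begin{proof}
Extend all polynomials and linear functionals to complex arguments. Fix $z\in\Z$, and write $N=N_w$ and $q=q_\beta$. The coefficients of $N$ are within $O(\kappa)$ of those of $1+u^2$. So $N=L\bar L$, where $L$ is linear with coefficients within $O(\kappa)$ of those of $u-\mathrm i$, and the bar conjugates coefficients.

Put $L_1=1-\langle\bar L\rangle L$. Then $\langle\bar LL_1\rangle=0$, so $\bar LL_1=v_1e_1+v_2e_2$ for a bounded $v\in\mathbb C^2$. For complex $t$, define
\[ N^{(t)}=\bar L\,(L-tL_1)=N_{w-tv/\lambda},\qquad\Lambda_t(Q)=D_Q\Phi(N^{(t)},N^{(t)}q). \]
Then $\Lambda_t(Q)$ is linear in $Q$. It is a polynomial in $t$ of degree at most $k-1$, because $(N^{(t)},N^{(t)}q)$ is affine in $t$. Write $[t^j]$ for the coefficient of $t^j$.

Let $\dot q=\sum_{l=1}^k\dot q_lu^{l-1}$ have bounded complex coefficients. By the chain rule,
\[ \Lambda_t(N^{(t)}\dot q)=\sigma^{-1}\sum_{l=1}^k\dot q_l\,\frac{\partial\Phi^\circ}{\partial\beta_l}(w-tv/\lambda,\beta). \]
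Since $\Phi^\circ$ has degree at most $2k$, all of its partial derivatives at $z$ are $\lesssim\|\Phi^\circ\|$ in modulus. Consequently,
\begin{equation}
\label{eq:tangent}
\bigl|[t^j]\,\Lambda_t(N^{(t)}\dot q)\bigr|\lesssim\sigma^{-1}\lambda^{-j}\|\Phi^\circ\|,\quad0\leq j\leq k.
\end{equation}

Now put $Q_j=\bar LL^jL_1^{k-j}$ for $0\leq j\leq k$. For $j\geq1$,
\[ Q_j-tQ_{j-1}=N^{(t)}L^{j-1}L_1^{k-j}, \]
which has the form covered by \eqref{eq:tangent}. The following sum telescopes:
\[ \sum_{j=1}^k[t^j]\,\Lambda_t(Q_j-tQ_{j-1})=[t^k]\,\Lambda_t(Q_k)-\Lambda_0(Q_0)=-\Lambda_0(Q_0). \]
Therefore $|\Lambda_0(Q_0)|\lesssim\sigma^{-1}\lambda^{-k}\|\Phi^\circ\|$. Next, $Q_0=\bar L+N\dot q$, where $\dot q=(L_1^k-1)/L$ is a polynomial of degree at most $k-1$ with bounded coefficients. By \eqref{eq:tangent} with $j=0$, the same bound holds for $\Lambda_0(\bar L)$. Since $\Lambda_0$ is real on real polynomials, it also holds for $\Lambda_0(L)$. Finally, $u$ is a linear combination of $L$ and $\bar L$ with bounded coefficients, and $\Lambda_0(u)=(D_u\Phi)^\circ(z)$.
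\end{proof}

\subsubsection{Completing the proof}

For $\theta\in I$ and $z\in\Z$, let $P_{\theta,z}$ be the member of the model with MCID $\theta$ and nuisance parameter $(f_w,g_\beta)$. Its regression function is
\[ m_0+uq_\beta+\Delta,\quad\text{where}\quad\Delta=g_0(\tau)-g_\beta(\theta). \]
Here $\Delta$ is affine in $\beta$, vanishes when $\theta=\tau$, and satisfies $|\Delta|\lesssim\gamma$. Put $G=N_wq_\beta+\Delta u$, and define
\[ \tilde p_{\theta,z}=\frac{f_0}{2N_0}\,\{N_w(1+ym_0)+yuG\}. \]
Then
\begin{equation}
\label{eq:approx}
p_{\theta,z}-\tilde p_{\theta,z}=\frac{y\Delta f_0}{2}\cdot\frac{1+\lambda(w_1e_1+w_2e_2)}{N_0},
\end{equation}
whose squared $L_2$ norm is $\lesssim\gamma^2h$. The advantage of $\tilde p_{\theta,z}$ is that it is affine in $(N_w,G)\in\mathscr E$. Writing $G=\sum_jG_ju^j$, we have
\[ \frac{\tilde p_{\theta,z}}{p_0}=1+\sum_{j=1}^2(\lambda w_j)\,\frac{e_j}{N_0}+\sum_{j=0}^{k+1}(h^{-k}G_j)\,\frac{y\,h^ku^{j+1}}{N_0(1+ym_0)}. \]
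The $J$ fractions on the right have $P_0$-mean zero, and they are uniformly bounded because $|u|\leq2/h$. Their coefficients are $O(\kappa+\gamma h^{-k})$, and $\gamma h^{-k}\to0$. Fix $\kappa$ small enough. After rescaling by constants, for large $n$ we have
\[ \tilde p_{\theta,z}=p_0\Bigl\{1+\frac1J\sum_{j=1}^Jc_{\theta,j}(z)\,\zeta_j\Bigr\},\qquad|\zeta_j|\leq1,\quad P_0\zeta_j=0,\quad|c_{\theta,j}(z)|\leq\tfrac12. \]
In particular, $\tilde p_{\theta,z}$ is a probability density. The functions $\zeta_j$ do not depend on $(\theta,z)$. The vector $c_\theta(z)$ lists the coordinates of $(N_w,N_wq_\beta+\Delta u)$ in one affine coordinate system on $\mathscr E$, and it has degree at most two in $z$.

Let $\Phi$ have degree at most $k$. Taylor's formula and repeated use of Lemma~\ref{lem:algebra} give
\[ \|\Phi\circ c_\theta-\Phi\circ c_\tau\|\leq\sum_{j=1}^k\frac{\|\Delta\|^j}{j!}\|(D_u^j\Phi)^\circ\|\leq\|\Phi\circ c_\tau\|\sum_{j=1}^k\Bigl(\frac{C\gamma}{\sigma\lambda^k}\Bigr)^j. \]
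Since $\sigma\lambda^k=\kappa^{k+1}h^{k(a+1)}\gg\gamma$, the pair $(c_\tau,c_\theta)$ is $\rho_n$-close for a sequence $\rho_n\to0$.

We now couple the samples. Independently for each $i$, and independently of $Z$ and the $U_i$, draw a uniform label $j_i$ and two candidates $T_i^+$ and $T_i^-$ with densities $p_0(1+\zeta_{j_i})$ and $p_0(1-\zeta_{j_i})$. Form a sample $S_\theta$ by selecting, for each $i$, the candidate indicated by the sign $\xi_i(c_\theta(Z))$. Given $Z=z$, this sample is iid with density $\tilde p_{\theta,z}$.

Given the labels and candidates, $H_n(\vartheta)-H_n(\theta)$ is a sum of functions of at most $k$ selecting signs. It is therefore a multilinear polynomial of degree at most $k$ in those signs. By Lemma~\ref{lem:sign}, for each $\vartheta$, its signs on $S_\theta$ and on $S_\tau$ differ with probability at most $\omega_n=\omega(\rho_n)\to0$.

Let $v(\theta;S)$ be the rank of $\theta$ within $I$ when $H_n$ is computed from $S$. Integrating over $\vartheta\in I$ gives $\E|v(\theta;S_\theta)-v(\theta;S_\tau)|\leq\gamma\omega_n$. The rank within $I$ is at most $V_n$, so \eqref{eq:approx}, \eqref{eq:tv}, and Markov's inequality yield
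\begin{align*}
\inf_{\nu\in O}\psi_n(\theta,\nu)&\leq\int_\Z P_{\theta,z}^n\{V_n(\theta)\leq\delta_n\}\,dz\\
&\leq\prob\{v(\theta;S_\theta)\leq\delta_n\}+o(1)\\
&\leq\prob\{v(\theta;S_\tau)\leq\delta_n+\gamma\omega_n^{1/2}\}+\omega_n^{1/2}+o(1).
\end{align*}
The sample $S_\tau$ does not depend on $\theta$. By \eqref{eq:rank}, the last line has average at most $\delta_n/\gamma+2\omega_n^{1/2}+o(1)$ over $I$. This proves \eqref{eq:local}, and hence the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{proof:upper}

Let $\dot R_n(\theta)$ be the average of \eqref{eq:loss} over tuples of distinct indices, so that $R_n$ is its integral. Constants below are uniform over the distributions in the theorem.

\begin{lem}
\label{lem:score}
For large $n$ and all $\theta\in\Theta$,
\[ \dot R_n(\theta)=D_n(\theta)\,m(\theta)+\eps_n\,e_n(\theta), \]
where $D_n$ is nonrandom and lies between two positive constants, and $\E e_n(\theta)^2\lesssim1$.
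\end{lem}

\begin{proof}
Take $h\leq1/2$, and put $D_n(\theta)=\prod_i\int K_i(u)f(\theta+hu)\,du$. If $a=0$, the kernels are nonnegative, so each factor is in $[1/B,B]$. If $a\geq1$, each factor is $f(\theta)+O(h)$. This gives the claim about $D_n$.

To compute the mean of \eqref{eq:loss}, replace $y_i$ by $m(x_i)$, and write $v_i=x_i-\theta$. Expand $m(\theta+v)$ in powers of $v$ up to degree $r-1$. The interpolation weights are bounded, because the supports of the kernels are separated, so the remainder contributes $O(h^r)$. The constant term contributes $D_n(\theta)m(\theta)$. The powers $v^j$ with $1\leq j<k$ are interpolated exactly and vanish at zero, so they contribute nothing.

For $j\geq k$, the interpolant of $v^j$ is its remainder on division by $\prod_i(v-v_i)$. Its value at zero is thus a fixed polynomial in $v_1,\ldots,v_k$ that is divisible by $v_1\cdots v_k$. For each fixed $l\geq1$, a Taylor expansion of $f$ and the moment conditions on $K_i$ give
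\[ \int(hu)^lK_i(u)f(\theta+hu)\,du=O(h^{a+1}). \]
So each monomial of that polynomial contributes $O(h^{k(a+1)})=O(h^r)$.

For the variance, note that $|\dot\ell_\theta|\lesssim h^{-k}\prod_i1(|x_i-\theta|\leq h)$. Two tuples sharing $j\geq1$ indices have covariance $O(h^{-j})$, and such pairs make up a fraction $O(n^{-j})$ of all pairs. The variance is therefore $\lesssim\sum_{j=1}^k(nh)^{-j}\lesssim\eps_n^2$.
\end{proof}

Change variables to $z=(\theta-\theta^\star)/(A\eps_n)$. Since $\eta n=(A\eps_n)^{-2}$, the posterior density of $z$ is proportional to $e^{-Q(z)}$, where $Q(z)=(A\eps_n)^{-2}\{R_n(\theta)-R_n(\theta^\star)\}$. Define
\[ W^2=\int\frac{e_n(\theta^\star+A\eps_nz)^2}{1+z^2}\,dz, \]
with the integral taken over the range of $z$. Then $\E W^2$ is bounded by a constant that does not depend on $A$. By Lemma~\ref{lem:score}, the bounds on $m'$, and the Cauchy--Schwarz inequality,
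\begin{equation}
\label{eq:sandwich}
c_1z^2-\frac WA\,(1+|z|^{3/2})\leq Q(z)\leq c_2z^2+\frac WA\,(1+|z|^{3/2}),
\end{equation}
for positive constants $c_1$ and $c_2$ that do not depend on $A$.

On the event $W/A\leq t$, it follows that $c_1z^2/2-C_t\leq Q(z)\leq2c_2z^2+C_t$ for a constant $C_t$. For large $n$, the range of $z$ contains $[0,1]$ or $[-1,0]$. So, on this event, the posterior density of $z$ is at most $C_t'e^{-c_1z^2/2}$. Since $W=O_P(1)$, the posterior concentrates at rate $\eps_n$.

For the HPD region, take $t\leq1$, so that the constants $C_1$ and $C_1'$ apply on the event $W/A\leq t$. By \eqref{eq:sandwich}, the set $\{Q<0\}$ lies in $\{z:c_1z^2<t(1+|z|^{3/2})\}$, whose length tends to zero with $t$. Fix $t$ so small that $\{Q<0\}$ must have posterior probability at most $1-\alpha$. Since $Q(0)=0$, this means that $\theta^\star\in C_\alpha$.

Next, suppose that $|z_0|>M_0$. Then $Q(z)\geq Q(z_0)$ implies $2c_2z^2\geq c_1M_0^2/2-2C_1$, which has posterior probability less than $\alpha$ if $M_0$ is a large enough constant. Hence $C_\alpha$ lies within $M_0A\eps_n$ of $\theta^\star$. Finally, use Markov's inequality to choose $A$ with $P^n(W>tA)\leq\alpha$, and put $M=M_0A$. \qed

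\end{document}
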